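# From Bias to Tails: Information Stability with Losses That Are Subgaussian in the Output

Claude

*Autonomous unpublished manuscript*

**Abstract**—A randomized learning algorithm is $\varepsilon$-stable in mutual information if, on average, its output reveals at most $\varepsilon$ nats about one training example given the others. Raginsky, Rakhlin, Tsao, Wu and Xu bounded its generalization bias by $\sqrt{2\sigma^2\varepsilon}$, assuming that the loss at each fixed point is $\sigma$-subgaussian under the law of the output given all examples but one. Under the same assumptions, we bound the tails. With probability at least $1-\beta$, the generalization error on $n$ i.i.d. examples is within
$$O\Big(\sigma\sqrt{\varepsilon\log(e/\beta)/\beta}+\sigma\log(e/\beta)/\sqrt n\Big)$$
of an explicit centered i.i.d. average, which the assumptions leave unconstrained. This is optimal up to a universal constant when $\varepsilon\le\beta\le e^{-5}$ and $n\ge\log(e/\beta)$. For large samples, the critical stability level for keeping the remainder below a fixed $\alpha$ is asymptotic to $\alpha^2\beta/(4\sigma^2\log(1/\beta))$ as $\beta\to0$. We also determine the worst-case orders of the first two moments of the remainder for $\varepsilon\le1$, and obtain exponential tails under Rényi stability with parameter at most one.

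## I. INTRODUCTION

A learning algorithm is a channel from training samples to hypotheses, and in practice the channel is used once. A bound on the bias of the empirical risk describes an average over many runs, in which errors of opposite sign can cancel. To trust a single run, one needs a tail bound.

Algorithmic stability [1] and mutual information [2] are two established tools for studying generalization. Raginsky, Rakhlin, Tsao, Wu and Xu [3] combined them by measuring stability through the information between the output and one example, given the others. Their bias bound [3, Thm. 2] allows unbounded losses, because it requires subgaussianity only with respect to the *output*, at each fixed data point. Their tail bound [3, Thm. 3] requires a bounded loss, and they asked whether its sample complexity is optimal.

Later information-theoretic tail bounds, from Xu and Raginsky [4] and Bassily et al. [5] to [6], [7] and the recent work of Liu, Fan and Gündüz [8], start from concentration with respect to the *data*, at each fixed hypothesis. Individual-sample information sharpens bias bounds [9], but cannot control tails [10]. For uniform stability, the work of Feldman and Vondrák [11] and Bousquet, Klochkov and Zhivotovskiy [12] led to the optimal bounds of Nguyen-Cung and Nguyen [13], [14]. For randomized algorithms, these bounds either average over the output or require losses that are close under a shared random seed. We know of no earlier tail bound under the hypotheses of [3, Thm. 2].

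In this paper, we prove such a bound and match it with examples. The answer differs by logarithmic factors from the one for losses that are subgaussian in the data, and these factors are necessary. In the stability requirement, we also identify the leading constant as the failure probability tends to zero.

Several ingredients are borrowed. Subtracting the empirical average of the mean loss function appears in [14], [15]. The second-moment calculation in Lemma 2 is of the kind used in [11], [12], [14]. Lemma 1 is in the spirit of Chatterjee's use of Stein's method for concentration [16]. Lower bounds built from rare overfitting events appear in [5], [17].

**Information-theoretic background.** Logarithms are natural, and $c,C$ denote positive universal constants. A variable $\zeta$ is $\sigma$-subgaussian if $\mathbb E e^{\lambda(\zeta-\mathbb E\zeta)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. If this holds under $\pi$, the Donsker–Varadhan inequality $\mathbb E_\nu\zeta\le D(\nu\|\pi)+\log\mathbb E_\pi e^\zeta$ gives
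$$|\mathbb E_\nu\zeta-\mathbb E_\pi\zeta|^2\le2\sigma^2D(\nu\|\pi).\tag{1}$$
For $0<\theta<1$, put $c_\theta=-\frac12\log(1-\theta)$. A centered $\sigma$-subgaussian variable satisfies
$$\mathbb E\exp\big(\theta\zeta^2/(2\sigma^2)\big)\le e^{c_\theta}.\tag{2}$$
Since $2c_\theta\le\theta/(1-\theta)$, for $y\ge0$ we have
$$\inf_{0<\theta<1}\frac{2(y+c_\theta)}{\theta}\le\big(1+\sqrt{2y}\big)^2.\tag{3}$$
We also use the weighted Pinsker inequality of Bolley and Villani [18, Thm. 2.1]: for probability measures $\nu,\pi$ and measurable $\varphi\ge0$,
$$\Big(\int\varphi\,d|\nu-\pi|\Big)^2\le2\Big(1+\log\int e^{\varphi^2}d\pi\Big)D(\nu\|\pi).\tag{4}$$

## II. LEARNING ALGORITHMS AND STABILITY

Let $\mathsf Z,\mathsf W$ be standard Borel spaces and $\ell:\mathsf W\times\mathsf Z\to\mathbb R$ a measurable loss. The sample $S=(Z_1,\dots,Z_n)$ has law $\mu^{\otimes n}$, and the algorithm draws $W$ from a Markov kernel $A_S$. We assume throughout that $\ell(W,z)$ is integrable for each $z$, and that $\ell(W,Z')$ is integrable for an independent $Z'\sim\mu$. The generalization error is
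$$G=L_S(W)-L_\mu(W)=\frac1n\sum_{i=1}^n\ell(W,Z_i)-\int\ell(W,z)\,\mu(dz).$$
Write $S^{-i}$ for the sample without $Z_i$. Let $A^{(i)}=P_{W|S^{-i}}$ be the kernel obtained by integrating the $i$th argument of $A$ against $\mu$, and put
$$I_i=I(W;Z_i|S^{-i})=\mathbb E\,D(A_S\|A^{(i)}).$$

**Definition 1.** The algorithm is *$(\varepsilon,\mu)$-stable in mutual information* if $\frac1n\sum_iI_i\le\varepsilon$. The loss is *$\sigma$-subgaussian in the output* if $\ell(\cdot,z)$ is $\sigma$-subgaussian under $A^{(i)}$ for every $i$, every value of $S^{-i}$, and every $z$.

These are the two hypotheses of [3, Thm. 2], whose conclusion is
$$|\mathbb EG|\le\sqrt{2\sigma^2\varepsilon}.\tag{5}$$

To treat bounded and unbounded losses together, take $\sigma>0$ and $\Delta\in[2\sigma,\infty]$. Let $\mathcal P(n,\varepsilon,\sigma,\Delta)$ be the class of learning problems that satisfy both conditions of Definition 1, together with
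$$|\ell(w,z)-\ell(w',z)|\le\Delta\qquad\text{for all }w,w',z.$$
The case $\Delta=\infty$ is the setting of (5). The restriction $\Delta\ge2\sigma$ loses nothing, since Hoeffding's lemma always permits $\sigma=\Delta/2$.

Definition 1 cannot control all of $G$. A loss that ignores $w$ is subgaussian in the output for every $\sigma$, and $G$ is then an arbitrary centered i.i.d. average. We therefore set
$$g(z)=\mathbb E\,\ell(W,z),\qquad G_0=\frac1n\sum_{i=1}^ng(Z_i)-\mu(g),\qquad R=G-G_0,$$
where $\mu(g)=\int g\,d\mu$. The function $g$ is deterministic, so classical inequalities for independent sums apply to $G_0$. The remainder $R$ carries the effect of reusing the sample, and $\mathbb ER=\mathbb EG$.

For $\beta\in(0,1]$, we use the notation
$$h=\log\frac e\beta,\qquad u=\sqrt{\frac\varepsilon\beta},\qquad v=\sqrt{\frac hn},\qquad\tau=\min\big\{\sigma(1+\sqrt{2h}),\,\Delta\big\}.$$
Note that $\tau\ge2\sigma$.

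## III. INFORMATION STABILITY AND TAIL BOUNDS

Our main result extends (5) from the mean to every quantile.

**Theorem 1.** *For every problem in $\mathcal P(n,\varepsilon,\sigma,\Delta)$ and every $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$|R|\le\tau\left(10\sqrt{\frac\varepsilon\beta}+8\sqrt{\frac{\log(e/\beta)}n}\right).\tag{6}$$
*The right-hand side may also be replaced by*
$$(2\sigma+\sqrt2\,\tau)\sqrt{\varepsilon/\beta}+o(1),\tag{7}$$
*where $o(1)\to0$ uniformly over the class as $n\to\infty$ with $\varepsilon,\sigma,\Delta,\beta$ fixed.*

For example, if $g(Z_1)$ is $\sigma_g$-subgaussian, then $|G|\le\tau(10u+8v)+\sqrt2\,\sigma_gv$ with probability at least $1-2\beta$. The next theorem moves the absolute value in (5) inside the expectation.

**Theorem 2.** *Every problem in $\mathcal P(n,\varepsilon,\sigma,\infty)$ satisfies*
$$\mathbb E|R|\le C\sigma\Big(\sqrt\varepsilon+\frac1{\sqrt n}\Big),\qquad
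\mathbb ER^2\le C\sigma^2\Big(\varepsilon\log\Big(e+\frac1\varepsilon\Big)+\frac1n\Big),$$
*where the logarithmic term is zero for $\varepsilon=0$.*

Let us compare these statements with earlier results. For losses in $[0,1]$, [3, Thm. 3] gives accuracy $\alpha$ with failure probability $\beta$ when $\varepsilon=\alpha^2\beta^2/16$ and $n\ge128\alpha^{-3}\beta^{-2}\log(2/\beta)$. Theorem 1 needs only $\varepsilon\le c\alpha^2\beta$ and $n\ge C\alpha^{-2}\log(e/\beta)$. This special case already follows from [4, Thm. 3], because $I(S;W)\le n\varepsilon$.

The argument of [4], however, needs a subgaussian constant for $\ell(w,Z_1)$ that is uniform in $w$. Under Definition 1 no such constant need exist, even after subtracting $g$; see Section V-A.1. Nor can one simply substitute our $\sigma$ for that constant. Section IV shows that the resulting tail bound would be false.

### A. A tail inequality

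Define
$$F(S,z)=\int\ell(w,z)A_S(dw)-g(z),\qquad F_i(z)=\int\ell(w,z)A^{(i)}(dw)-g(z),$$
$$\xi_i(z)=\ell(W,z)-g(z)-F_i(z).$$
The function $F_i$ is determined by $S^{-i}$, and $\xi_i$ by $(W,S^{-i})$. Put
$$m_i=F_i(Z_i)-\mu(F_i),\qquad r_i=\xi_i(Z_i)-\mu(\xi_i),\qquad M=\frac1n\sum_im_i.$$
Then $R=\frac1n\sum_iX_i$, where
$$X_i=m_i+r_i=\ell(W,Z_i)-L_\mu(W)-g(Z_i)+\mu(g)$$
depends only on $(W,Z_i)$.

Let $J$ be uniform on $[n]$ and independent of $(S,W)$. Set $V=(J,W,S^{-J})$ and $Y=Z_J$, and write $m,r,\xi,X$ for $m_J,r_J,\xi_J,X_J$. Finally, let
$$b=\mathbb E[r|V],\qquad R^-=R-X/n.$$
We have $R=M+\mathbb E[r|S,W]$, and $R^-$ is a function of $V$. Hence, for bounded measurable $\psi$,
$$\mathbb E[R\psi(R)]=\mathbb E[M\psi(R)]+\mathbb E[b\psi(R^-)]+\mathbb E\big[r(\psi(R)-\psi(R^-))\big].\tag{8}$$
Lemmas 2 and 3 below show that all the variables involved are square integrable.

Call a $[0,1]$-valued function $U$ of $(V,Y)$ a *$\beta$-weight* if $\mathbb EU=\beta$. Define the seminorms
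$$T_\beta(\zeta)=\sup_U\frac{\mathbb E[U|\zeta|]}\beta,\qquad N_\beta(\zeta)=T_\beta(\zeta^2)^{1/2},$$
where the supremum is over $\beta$-weights. The first is the conditional value at risk of $|\zeta|$. The constant weight, Hölder's inequality and Jensen's inequality give, for $p\ge2$,
$$\mathbb E|\zeta|\le T_\beta(\zeta)\le N_\beta(\zeta)\le\beta^{-1/p}\|\zeta\|_p,\qquad
T_\beta(\zeta)\le\log\frac{\mathbb Ee^{|\zeta|}}\beta.\tag{9}$$
Conditional expectation does not increase $T_\beta$, since it maps weights to weights. Taking $U$ proportional to an indicator shows that $\mathbb P[|\zeta|>T_\beta(\zeta)]\le\beta$.

**Lemma 1.** *Let $B=T_\beta(M)+T_\beta(b)$, and let $\kappa\ge N_\beta(r)$ and $x\ge N_\beta(X)$ be positive and finite. For any $\beta,\delta\in(0,1)$, each of the following holds with probability at least $1-\beta$:*
$$|R|\le\frac{B+\delta\kappa}{1-\delta}+\frac{2xv^2}\delta,\tag{10}$$
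$$|R|\le2B+2\min\{v,\tfrac12\}(\kappa+x).\tag{11}$$

*Proof.* Put $\lambda=\delta n/(2x)$. For $t\ge0$, define
$$\psi_t(y)=\operatorname{sgn}(y)\min\big\{1,\ \beta\big(e^{\lambda(|y|-t)_+}-1\big)\big\},\qquad
U_t=\max\{|\psi_t(R)|,|\psi_t(R^-)|\}.$$
The function $t\mapsto\mathbb EU_t$ is continuous and tends to zero. If $\mathbb EU_0\le\beta$, take $t=0$. Otherwise, choose $t>0$ with $\mathbb EU_t=\beta$. Since $\log(1+1/\beta)\le h$, in both cases
$$\mathbb P[|R|\ge t+h/\lambda]\le\mathbb EU_t\le\beta.$$
As $h/\lambda=2xv^2/\delta$, it remains to bound $t$ when $t>0$. Write $\psi=\psi_t$ and $U=U_t$.

The function $\psi$ is Lipschitz, and $|\psi'|\le\lambda(|\psi|+\beta)$ almost everywhere. On any interval, $|\psi|$ is largest at an endpoint. Therefore
$$|\psi(R)-\psi(R^-)|\le\frac\lambda n|X|(U+\beta).$$
Both $U$ and the constant $\beta$ are $\beta$-weights, so Cauchy–Schwarz yields
$$\mathbb E|\psi(R)-\psi(R^-)|\le\delta\beta,\qquad
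\mathbb E\big|r(\psi(R)-\psi(R^-))\big|\le\delta\beta\kappa.$$
The first estimate implies $\mathbb E|\psi(R)|\ge(1-\delta)\beta$. Since $y\psi(y)\ge t|\psi(y)|$, the second estimate and (8) give
$$t(1-\delta)\beta\le\mathbb E[R\psi(R)]\le\beta(B+\delta\kappa).$$
This proves (10).

If $v\le1/2$, taking $\delta=v$ gives (11). If $v>1/2$, then (11) follows from $T_\beta(R)\le T_\beta(M)+T_\beta(r)\le B+\kappa$. ∎

### B. Estimates from stability

The individual variables $m_i$ may be large, but their average is small.

**Lemma 2.** *Under Definition 1, $\|m\|_2\le\sigma\sqrt{2n\varepsilon}$ and $\|M\|_2\le2\sigma\sqrt\varepsilon$.*

*Proof.* Let $\partial_j$ subtract from a function its integral over $Z_j$. On the product space, these operators are commuting orthogonal projections. For each $z$, (1) gives
$$|\partial_jF(S,z)|^2\le2\sigma^2D(A_S\|A^{(j)}).\tag{12}$$
To obtain $m_i$ from $F(S,Z')$, we integrate over $Z_i$, center in $Z'$, and rename $Z'$ as $Z_i$. For $j\ne i$, these operations commute with $\partial_j$ and do not increase the $L^2$ norm. Thus
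$$\|\partial_jm_i\|_2^2\le2\sigma^2I_j.$$

Since $\mathbb EF_i(z)=0$ for every $z$, we have $\mathbb E[m_i|Z_i]=0$. The Efron–Stein inequality, applied conditionally on $Z_i$, gives
$$\mathbb Em_i^2\le\sum_{j\ne i}\|\partial_jm_i\|_2^2\le2\sigma^2n\varepsilon.$$
Also $\partial_im_i=m_i$, so for $i\ne j$,
$$\mathbb E[m_im_j]=\mathbb E[(\partial_jm_i)(\partial_im_j)]\le2\sigma^2\sqrt{I_iI_j}.$$
Summing and using $(\sum_i\sqrt{I_i})^2\le n^2\varepsilon$, we obtain $\mathbb EM^2\le4\sigma^2\varepsilon$. ∎

For the remaining terms, let $P$ be the law of $(V,Y)$ and let $Q=P_V\otimes\mu$. Since $Y$ is independent of $(J,S^{-J})$,
$$D(P\|Q)=\frac1n\sum_iI_i\le\varepsilon.$$
Write $f=dP/dQ$ and $K=D(P_{Y|V}\|\mu)$, so that $\mathbb EK\le\varepsilon$. Note that
$$b=\int\xi\,d(P_{Y|V}-\mu).$$

Under $Q$, the conditional law of $W$ given $(J,S^{-J},Y)$ is $A^{(J)}$. Hence $\xi(Y)$ is centered and $\sigma$-subgaussian under $Q$. Define the nonnegative function of $V$
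$$\Lambda_\theta=\log\int e^{\theta\xi(z)^2/(2\sigma^2)}\mu(dz).$$
Then (2) gives
$$\mathbb Ee^{\Lambda_\theta}\le e^{c_\theta},\qquad
\mathbb E_Qe^{\theta r^2/(8\sigma^2)}\le e^{c_\theta}.\tag{13}$$
The second inequality uses convexity and the identity $r/2=\frac12\xi(Y)+\frac12\mu(-\xi)$.

**Lemma 3.** *For a problem in $\mathcal P(n,\varepsilon,\sigma,\Delta)$ and $\beta\in(0,1]$, put $\kappa=\tau(2+\sqrt2\,u)$. Then*
$$T_\beta(b)\le\sqrt2\,\tau u,\qquad N_\beta(r)\le\kappa,\qquad N_\beta(X)\le\kappa+\tau u/v.$$

*Proof.* Suppose first that $\tau=\Delta$. Then $|\xi|\le\Delta$ and $|r|,|X|\le2\Delta$. Pinsker's inequality gives $b^2\le2\Delta^2K$, and the claims follow from (9).

Now suppose that $\tau=\sigma(1+\sqrt{2h})$. Applying (4) conditionally on $V$ gives
$$b^2\le\frac{4\sigma^2}\theta(1+\Lambda_\theta)K.\tag{14}$$
Let $U$ be a $\beta$-weight. By (9) and (13), $\mathbb E[U(1+\Lambda_\theta)]\le\beta(h+c_\theta)$. Cauchy–Schwarz and $U^2\le U$ then give
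$$\big(\mathbb E[U|b|]\big)^2\le\frac{4\sigma^2}\theta\,\varepsilon\beta(h+c_\theta).$$
Optimizing by (3) proves the first claim.

For the second, we use Young's inequality in the form $f\zeta\le(f\log f-f+1)+e^\zeta$, whose right-hand side is nonnegative. Take
$$\zeta=\frac{\theta r^2}{8\sigma^2}-c_\theta+\log\beta.$$
Multiplying by $U$ and integrating under $Q$ gives $\mathbb E[U\zeta]\le\varepsilon+\beta$, by (13). Equivalently,
$$\frac{\mathbb E[Ur^2]}\beta\le\frac{8\sigma^2}\theta(u^2+h+c_\theta).$$
By (3) and $2\sigma\le\tau$,
$$N_\beta(r)\le2\sigma\big(1+\sqrt{2h+2u^2}\big)\le\kappa.$$
Finally, Lemma 2 and (9) give $N_\beta(m)\le\sigma\sqrt{2n}\,u\le\tau u/v$. Since $X=m+r$, the third claim follows. ∎

### C. Proofs of the theorems

*Proof of Theorem 1.* By Lemmas 2 and 3,
$$B\le(2\sigma+\sqrt2\,\tau)u\le(1+\sqrt2)\tau u.$$
Apply Lemma 1 with $\kappa=\tau(2+\sqrt2\,u)$ and $x=\kappa+\tau u/v$. The right-hand side of (11) is at most $\tau\big((4+4\sqrt2)u+8v\big)$, which proves (6).

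For (7), take $n>h$ and $\delta=\sqrt v$ in (10). The last term there is $2\kappa v^{3/2}+2\tau u\sqrt v$. Both this term and $\delta$ tend to zero as $n\to\infty$. ∎

*Proof of Theorem 2.* Integrating the quantile bound (6) over $\beta\in(0,1)$ proves the first assertion.

By square integrability, (8) also holds for $\psi(y)=y$. Thus
$$\mathbb ER^2=\mathbb E[(M+b)R]+\frac1n\mathbb E[(r-b)X].$$
Since $\|r-b\|_2\le\|r\|_2$, it follows that
$$\mathbb ER^2\le\|M+b\|_2^2+\frac2n\|r\|_2\|X\|_2.$$
Lemma 3 with $\beta=1$ bounds the last term by $C\sigma^2(\varepsilon+1/n)$, and Lemma 2 bounds $\|M\|_2$. It remains to bound $\mathbb Eb^2$, which is zero if $\varepsilon=0$.

Put $\Lambda=\Lambda_{1/2}$. The Donsker–Varadhan and Jensen inequalities give
$$\int\xi^2dP_{Y|V}\le4\sigma^2(K+\Lambda),\qquad\mu(\xi^2)\le4\sigma^2\Lambda.$$
Hence $b^2\le8\sigma^2(K+2\Lambda)$. Using this when $K>1$, and (14) when $K\le1$, we get
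$$b^2\le8\sigma^2\big(K+2\Lambda\min\{K,1\}\big).$$
The variable $\min\{K,1\}$ has mean at most $\beta_0=\min\{\varepsilon,1\}$, so it is dominated by a $\beta_0$-weight. By (9) and (13),
$$\mathbb Eb^2\le8\sigma^2\big(\varepsilon+2\beta_0\log(\sqrt2/\beta_0)\big)\le C\sigma^2\varepsilon\log(e+1/\varepsilon).\qquad∎$$

## IV. INFORMATION STABILITY AND LOWER BOUNDS

A loss that is subgaussian in the output can have size $\sigma\sqrt{2\log(1/p)}$ on an event of probability $p$. An algorithm can spend its whole information budget on that same event. This makes the logarithms in Section III unavoidable.

**Theorem 3.** *Let $n\ge1$, $\varepsilon\ge0$, $\Delta\ge2\sigma>0$ and $0<\beta\le e^{-5}$. Some problem in $\mathcal P(n,\varepsilon,\sigma,\Delta)$ has finite spaces, a nonnegative loss, $G_0=0$, and*
$$\mathbb P\Big[|G|\ge\frac\tau{200}\min\{1,u+v\}\Big]>\beta.$$
*If $\varepsilon\le1$ and $\Delta=\infty$, each bound in Theorem 2 is also attained up to a universal constant.*

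In particular, (6) is optimal up to a universal constant for $\varepsilon\le\beta\le e^{-5}$ and $n\ge h$.

*Proof.* Fix $H>0$, $p\in(0,1]$, $d\in[0,1)$ and an integer $q\ge n^2$. Let $\mu$ be uniform on $[q]\times\{-1,1\}$, and write $Z_i=(k_i,y_i)$. On $\mathsf W=\{-1,0,1\}^q$, use the loss
$$\ell(w,(k,y))=H(1+w_ky).$$
Given $S$, draw independent signs $\omega_1,\dots,\omega_q$. The mean of $\omega_k$ is $dy_i$ if $k=k_i$ for exactly one $i$, and zero otherwise. Independently, draw a symmetric $\eta\in\{-1,0,1\}$ with $\mathbb P[\eta\ne0]=p$. Output $W=\eta\omega$. Then $g\equiv H$, $G_0=0$, and
$$G=H\eta\Theta,\qquad\Theta=\frac1n\sum_i\omega_{k_i}y_i.$$
The $k_i$ are distinct with probability at least $1-n^2/(2q)\ge1/2$. Conditionally on this event, $\Theta$ is an average of independent signs with mean $d$.

*Subgaussianity.* The conditions on the loss hold whenever
$$2H\le\Delta,\qquad H^2\le\sigma^2\max\{1,2\log(1/p)\}.\tag{15}$$
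Indeed, under every $A_s$, and hence every $A^{(i)}$, the variable $\ell(W,z)-H$ has the law of $H\eta$. If $H\le\sigma$, Hoeffding's lemma applies. Otherwise put $a=\sigma^2/H^2$. For every integer $j\ge1$,
$$\mathbb E\eta^{2j}=p\le e^{-1/(2a)}\le(2ja/e)^j\le a^j(2j-1)!!.$$
The middle inequality follows by minimizing over real $j>0$. The last follows from $\sum_{i=1}^j\log(2i-1)\ge\frac12\int_0^{2j}\log y\,dy$. Odd moments vanish, so comparison with the Gaussian moment series shows that $H\eta$ is $\sigma$-subgaussian.

*Stability.* Apply the same rule to $S^{-i}$, and call the resulting output law $A_{S^{-i}}$. Deleting $Z_i$ changes the mean of at most one sign $\omega_k$, between $0$ and $\pm d$. In either direction, the relative entropy is at most $-\frac12\log(1-d^2)$. By convexity and data processing,
$$I_i\le\mathbb E\,D(A_S\|A_{S^{-i}})\le-\frac p2\log(1-d^2).\tag{16}$$
This is at most $pd^2$ when $d\le1/2$.

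*Tails.* Decreasing $\varepsilon$ if necessary, assume that $u\le1$. Take $H=\tau/2$. Since $h\ge6$, we have $1+\sqrt{2h}\le2\sqrt{h-1}$. Thus (15) holds for every $p\le\sqrt\beta$.

If $u\ge8v$, choose $p=8\beta\le\sqrt\beta$ and $d=u/\sqrt8$. Then $pd^2=\varepsilon$ and $nd^2\ge8$. Given distinct indices, Chebyshev's inequality gives $\Theta\ge d/2$ with probability at least $1/2$. Hence, with probability at least $2\beta$,
$$|G|\ge Hd/2\ge\tau(u+v)/13.$$

If $u<8v$, choose $p=\sqrt\beta$ and $d=0$. Now $\Theta$ is an average of $n$ independent uniform signs. Split them into $j=\min\{n,\lfloor(h-1)/5\rfloor\}$ blocks, each of size at least $n/(2j)$. By the Paley–Zygmund inequality and symmetry, a block sum is at least half the square root of the block size with probability at least $3/32>e^{-5/2}$. If this happens in every block, then $\Theta\ge\sqrt{j/(8n)}$. Since $j\ge\min\{n,h/12\}$,
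$$\mathbb P\big[\Theta\ge\min\{1,v\}/10\big]>e^{-5j/2}\ge\sqrt\beta.\tag{17}$$
Thus $|G|\ge\tau\min\{1,v\}/20\ge\tau\min\{1,u+v\}/180$ with probability greater than $\beta$.

*Moments.* We always have $\mathbb E\Theta\ge d/2$. For $\varepsilon\le1$ and $\Delta=\infty$, the following three choices cover the terms in Theorem 2.

- With $p=1$, $d=0$ and $H=\sigma$, we get $\mathbb EG^2=\sigma^2/n$ and $\mathbb E|G|\ge c\sigma/\sqrt n$.
- With $p=1$, $d=\sqrt\varepsilon/2$ and $H=\sigma$, we get $\mathbb E|G|\ge\sigma\sqrt\varepsilon/4$.
- With $p=\varepsilon>0$, $d=1/2$ and the largest $H$ allowed by (15), we get $\mathbb EG^2\ge H^2\varepsilon/16\ge c\sigma^2\varepsilon\log(e+1/\varepsilon)$. ∎

We can now answer the sample-complexity question of [3] in the generality of its bias bound. Consider the guarantee
$$\mathbb P[|R|>\alpha]\le\beta\quad\text{for every problem in }\mathcal P(n,\varepsilon,\sigma,\Delta).\tag{18}$$

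**Corollary 1.**

1. *For $\alpha>0$ and $\beta\in(0,1)$, guarantee (18) holds if*
$$\varepsilon\le\frac{\alpha^2\beta}{400\tau^2},\qquad n\ge\frac{256\tau^2}{\alpha^2}\log\frac e\beta.$$
*For $\beta\le e^{-5}$ and $\alpha<\tau/200$, both conditions are necessary up to universal constants.*

2. *Let $\Delta=\infty$, and let $\varepsilon^*$ be the supremum of the $\varepsilon$ for which (18) holds for all sufficiently large $n$. For fixed $\alpha,\sigma>0$,*
$$\varepsilon^*=(1+o(1))\,\frac{\alpha^2\beta}{4\sigma^2\log(1/\beta)}\qquad\text{as }\beta\to0.$$

*Proof.* Sufficiency in part 1 follows from (6). In the stated range, Theorem 3 shows that (18) forces $u+v\le200\alpha/\tau$, which proves necessity.

For part 2, (7) gives $\varepsilon^*\ge\alpha^2\beta/(2\sigma+\sqrt2\,\tau)^2$, and the denominator is asymptotic to $4\sigma^2\log(1/\beta)$.

For the converse, let $\beta$ be small. Use the construction above with $p$ slightly larger than $\beta$, $H^2=2\sigma^2\log(1/p)$, $\alpha/H<d<1$ and $q=n^3$. As $n\to\infty$, we have $\Theta\to d$ in probability, so $\mathbb P[|G|>\alpha]\to p>\beta$. Letting $d\downarrow\alpha/H$ and $p\downarrow\beta$ in (16) gives
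$$\varepsilon^*\le-\frac\beta2\log\Big(1-\frac{\alpha^2}{2\sigma^2\log(1/\beta)}\Big),$$
which has the claimed asymptotics. ∎

## V. RÉNYI STABILITY AND GENERALIZATION

The factor $\beta^{-1/2}$ in (6) arises because mutual information is an average. Under a stronger notion of stability, Lemma 1 yields exponential tails.

**Definition 2.** The algorithm is *$\rho$-stable in Rényi divergence* if, for all $a>1$ and all samples $s,s'$ differing in one example, $A_s\ll A_{s'}$ and
$$\int\Big(\frac{dA_s}{dA_{s'}}\Big)^a dA_{s'}\le e^{a(a-1)\rho}.$$

This is the zero-concentrated differential privacy of Bun and Steinke [19].

**Theorem 4.** *Suppose that $A$ is $\rho$-stable in Rényi divergence with $0<\rho\le1$, and that the loss is $\sigma$-subgaussian in the output. For every $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$|R|\le C\sigma\Big(\sqrt\rho+\frac1{\sqrt n}\Big)\log\frac e\beta.\tag{19}$$

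The proof uses the following case of [13, Thm. 1]. Let $m_i$ be functions of $S$ with $\mathbb E[m_i|Z_i]=\mathbb E[m_i|S^{-i}]=0$. If changing any $Z_j$ with $j\ne i$ changes $m_i$ by at most $\gamma$, then
$$\Big\|\frac1n\sum_im_i\Big\|_p\le16p\gamma,\qquad p\ge2.\tag{20}$$

*Proof.* Fix $p\ge2$. Letting $a\downarrow1$ in Definition 2 and using convexity gives $D(A_s\|A^{(j)})\le\rho$ for every $s$. By (12), changing one example changes $F$ by at most $2\sigma\sqrt{2\rho}$. Our variables $m_i$ therefore satisfy the hypotheses of (20) with $\gamma=4\sigma\sqrt{2\rho}$. Together with McDiarmid's inequality conditional on $Z_i$, this gives
$$\|M\|_p\le C\sigma\sqrt\rho\,p,\qquad\|m\|_p\le C\sigma\sqrt{\rho np}.$$

The integral in Definition 2 is jointly convex in its two measures. Hence $\mathbb E_Qf^a$ and $\mathbb E_Qf^{1-a}$ are at most $e^{a(a-1)\rho}$ for $a>1$. Also $\mathbb E_Qf^a\le1$ for $a\in[0,1]$. Consequently, under both $P$ and $Q$,
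$$\mathbb Ee^{\lambda\log f}\le e^{\rho|\lambda|(|\lambda|+1)}\qquad(\lambda\in\mathbb R).$$
Since $\rho\le1$, it follows that $\|\log f\|_p\le C\sqrt{\rho p}$ under both measures.

Under $Q$, the $L^p$ norms of $\xi(Y)$ and $r$ are at most $C\sigma\sqrt p$. The same holds under $P$, by Cauchy–Schwarz and $\mathbb E_Qf^2\le e^2$. The elementary inequality $|f-1|\le\frac12(1+f)|\log f|$ gives
$$|b|\le\tfrac12\mathbb E_P\big[|\xi(Y)\log f|\,\big|\,V\big]+\tfrac12\mathbb E_Q\big[|\xi(Y)\log f|\,\big|\,V\big].$$
The law of $V$ is the same under $P$ and $Q$, so $\|b\|_p\le C\sigma\sqrt\rho\,p$.

Take $p=2h$, so that $\beta^{-1/p}\le\sqrt e$. By (9), Lemma 1 applies with
$$B\le C\sigma\sqrt\rho\,h,\qquad\kappa=C\sigma\sqrt h,\qquad x=C\sigma\big(\sqrt h+\sqrt{\rho nh}\big).$$
Substitution in (11) proves (19). ∎

### A. Examples

*1) A noisy sample mean:* Let the $Z_i$ be uniform signs, let $\ell(w,z)=wz$, and output
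$$W=\frac{\sigma\sqrt\rho}2\sum_iZ_i+\frac\sigma{\sqrt2}\Gamma,$$
where $\Gamma$ is an independent standard Gaussian and $0<\rho\le1$. The Gaussian formula for Rényi divergence gives Definition 2. The loss is $\sigma$-subgaussian in the output, since $\sigma^2\rho/4+\sigma^2/2\le\sigma^2$. In contrast, the subgaussian constant of $\ell(w,Z_1)$ is $|w|$, which is unbounded.

Here $g=0$. Writing $\Theta$ for the sample mean, we have
$$G=\frac{\sigma\sqrt\rho}2\,n\Theta^2+\frac\sigma{\sqrt2}\Gamma\Theta.$$
For $\beta\le e^{-5}$, we have $\mathbb P[\Gamma\ge c\sqrt h]\ge\sqrt\beta$. If also $n\ge h$, then (17) gives $G\ge c\sigma h(\sqrt\rho+n^{-1/2})$ with probability greater than $\beta$. Thus (19) is optimal up to a constant in this range.

*2) Gibbs algorithms:* Let $\mathsf W$ be a closed convex subset of a Euclidean space with nonempty interior. For $t>0$, let
$$A_s(dw)\propto e^{-tL_s(w)-\varphi(w)}\,dw\quad\text{on }\mathsf W.$$
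Assume that each $\ell(\cdot,z)$ is $L$-Lipschitz, and that each $tL_s+\varphi$ is $C^2$ and $\nu$-strongly convex. By the Bakry–Émery criterion and Herbst's argument [20], every $1$-Lipschitz function is $\nu^{-1/2}$-subgaussian under $A_s$. This route to privacy of Gibbs measures goes back to [21].

For neighboring samples, $\zeta=\log(dA_s/dA_{s'})$ is $(2tL/n)$-Lipschitz. Hence
$$\log\mathbb E_{A_s}e^{\lambda\zeta}\le\lambda D(A_s\|A_{s'})+\lambda^2\rho,\qquad\rho=\frac{2t^2L^2}{\nu n^2}.$$
Taking $\lambda=-1$ shows that $D(A_s\|A_{s'})\le\rho$. Taking $\lambda=a-1$ then verifies Definition 2.

By (1), the mean of $\ell(\cdot,z)$ under $A_s$ ranges over an interval of length at most $L\sqrt{2\rho/\nu}$ as one example varies. Hoeffding's lemma therefore gives subgaussianity in the output with $\sigma^2=(1+\rho/2)L^2/\nu$. If $\rho\le1$, then with probability at least $1-\beta$,
$$|G-G_0|\le C\Big(\frac{tL^2}{\nu n}+\frac L{\sqrt{\nu n}}\Big)\log\frac e\beta.$$

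In particular, suppose that the losses are $\lambda_0$-strongly convex and $\varphi$ is convex, as in [3, Thm. 7]. For $t=n\ge2L^2/\lambda_0$, we may take $\nu=n\lambda_0$. The generalization error of a single draw is then within
$$C\Big(\frac{L^2}{\lambda_0}+\frac L{\sqrt{\lambda_0}}\Big)\frac{\log(e/\beta)}n$$
of the i.i.d. average $G_0$ with probability at least $1-\beta$, in every dimension.

*3) Differentially private algorithms:* An $(\varepsilon_0,0)$-differentially private algorithm satisfies Definition 2 with $\rho=\varepsilon_0^2/2$ [19]. If $0<\varepsilon_0\le1$ and the loss is $\sigma$-subgaussian in the output, Theorem 4 gives
$$|R|\le C\sigma\big(\varepsilon_0+n^{-1/2}\big)\log(e/\beta)$$
with probability at least $1-\beta$. The unbounded-loss estimate in [3, Thm. 5] also allows approximate privacy, but it controls only the bias and requires a finite hypothesis space.

## REFERENCES

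[1] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, 2002.

[2] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," *AISTATS*, 2016.

[3] M. Raginsky, A. Rakhlin, M. Tsao, Y. Wu, and A. Xu, "Information-theoretic analysis of stability and bias of learning algorithms," *IEEE Information Theory Workshop*, 2016.

[4] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," *NeurIPS*, 2017.

[5] R. Bassily, S. Moran, I. Nachum, J. Shafer, and A. Yehudayoff, "Learners that use little information," *ALT*, 2018.

[6] F. Hellström and G. Durisi, "Generalization bounds via information density and conditional information density," arXiv:2005.08044, 2020.

[7] Y. Chu and M. Raginsky, "A unified framework for information-theoretic generalization bounds," arXiv:2305.11042, 2023.

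[8] Y. Liu, Y. Fan, and D. Gündüz, "Tighter information-theoretic generalization bounds via a novel class of change of measure inequalities," arXiv:2602.07999, 2026.

[9] Y. Bu, S. Zou, and V. V. Veeravalli, "Tightening mutual information based bounds on generalization error," arXiv:1901.04609, 2019.

[10] H. Harutyunyan, G. Ver Steeg, and A. Galstyan, "Formal limitations of sample-wise information-theoretic generalization bounds," arXiv:2205.06915, 2022.

[11] V. Feldman and J. Vondrák, "Generalization bounds for uniformly stable algorithms," *NeurIPS*, 2018.

[12] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy, "Sharper bounds for uniformly stable algorithms," *COLT*, 2020.

[13] T. Nguyen-Cung and B. T. Nguyen, "Logarithmic-free moment and generalization bounds for uniformly stable algorithms," arXiv:2608.09870, 2026.

[14] T. Nguyen-Cung and B. T. Nguyen, "Algorithmic stability I: Concentration in Hilbert space," arXiv:2611.39677, 2026.

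[15] P. Bayle, A. Bayle, L. Janson, and L. Mackey, "Cross-validation confidence intervals for test error," arXiv:2007.12671, 2020.

[16] S. Chatterjee, "Stein's method for concentration inequalities," *Probab. Theory Related Fields*, 2007.

[17] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman, "Algorithmic stability for adaptive data analysis," *STOC*, 2016.

[18] F. Bolley and C. Villani, "Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities," *Ann. Fac. Sci. Toulouse*, vol. 14, no. 3, pp. 331–352, 2005.

[19] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," *TCC*, 2016.

[20] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[21] K. Minami, H. Arai, I. Sato, and H. Nakagawa, "Differential privacy without sensitivity," *NeurIPS*, 2016.
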